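\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\tF}{\widetilde{\mathbf{F}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tX}{\widetilde{\mathcal{X}}}
\newcommand{\tT}{\widetilde{\mathcal{T}}}
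\newcommand{\tS}{\widetilde{\mathcal{S}}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\tW}{\widetilde{\mathcal{W}}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\hold}{\mathrm{hold}}
\newcommand{\nom}{\mathrm{nom}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dv}{div}

\title{Simultaneous Counting Invariance and Almost-Everywhere\\ Counting Convergence in Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robot teams must often meet several head counts at once, for instance by holding a reserve in one region while a response team gathers in another. The control barrier function (CBF) controller of Mitsos, Haesaert and Liu guarantees one such \emph{counting task} and relaxes the other. We construct a memoryless, locally Lipschitz feedback that serves any number of counting invariance and counting convergence tasks together, respects convex input constraints, and fixes no assignment of agents. It requires single-agent feedbacks with barrier and time-to-go certificates and uniform regularity bounds. Invariance then holds from every state at which some assignment is feasible, and all convergence tasks are completed in finite time from almost every such state. Outside a set of arbitrarily small probability, the delay relative to the certified time of the best preassignment can be made arbitrarily small. Evaluation takes polynomial time for a fixed number of tasks. For two tasks in separated regions, exceptional initial states are unavoidable under locally Lipschitz feedback that makes the set of completed configurations stable. For speed-limited single integrators with compact convex regions satisfying a Slater condition, and with disjoint invariance regions, the guarantees hold on the exact counting safe set whenever the head counts are consistent. This last condition is also necessary.
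\end{abstract}

\section{Introduction}\label{sec:intro}

A fleet operator usually needs enough vehicles in each place and does not care which ones they are. After an earthquake, five drones may have to stay on standby while six travel to a damaged village. The first requirement is a \emph{counting invariance} task and the second is a \emph{counting convergence} task. The two compete, because the drone best placed to respond may be needed in the reserve. Subteams can be fixed in advance, but that decision must be stored and revised whenever the team is disturbed. It is therefore natural to ask for a continuous feedback that resolves the competition from the current state alone.

\emph{Counting temporal logics} express such requirements, and controllers for them are synthesized on discrete models \cite{sahin2020,qiu2026}. In continuous space, robots can be allocated to goal points during motion by combining potential fields with a coordination protocol \cite{zavlanos2008}, or by switching among Lyapunov-like functions \cite{panagou2014}. These two methods use discrete logic and do not maintain a head count along the way.

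Control barrier functions (CBFs) \cite{ames2019} and their nonsmooth compositions \cite{glotfelter2017} enforce constraints directly by feedback. Combinatorial CBFs \cite{ong2025} keep an exact counting set invariant, and \cite{ong2026} extends them to input constraints under a compatibility condition. The filters in \cite{lishkova2026} also steer toward a target, which is selected externally. Closest to our work, Mitsos, Haesaert and Liu \cite{mitsos2026} pose the problem of satisfying a counting invariance task, a counting convergence task, or both. Their main result \cite[Thm.~4.4]{mitsos2026} guarantees whichever task is imposed without slack in a quadratic program (QP), and makes no assertion about the other. It assumes unbounded inputs, forward completeness, and a nonvanishing input coefficient in the aggregate CBF constraint. Invariance is obtained on an inner approximation of the counting set, and convergence is asymptotic.

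In this paper, we guarantee the tasks together. Our hypotheses (Assumption~\ref{as:main}) ask each agent for certified feedbacks for the roles it can play, and for one feedback that keeps it in the regions it currently occupies, all with uniform regularity bounds. Under these hypotheses, Theorem~\ref{thm:main} provides one explicit, locally Lipschitz controller for any number of tasks, with convex input constraints and without slack. It satisfies all invariance tasks from every state that admits a feasible assignment, and completes all convergence tasks in finite time from almost every such state. Delays relative to the certified time of the best preassignment obey an exponential tail bound. For two separated regions and controllers that do not abandon a completed configuration, Theorem~\ref{thm:sharp} shows that ``almost every'' cannot be replaced by ``every''. Corollary~\ref{cor:convex} gives a necessary and sufficient solvability condition for a class of single-integrator problems that includes the dynamics and regions of the case study in \cite{mitsos2026}.

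The proof uses Rantzer's density functions \cite{rantzer2001} and the observation of Rantzer and Ceragioli \cite{ceragioli2001} that controllers can be blended by adding their densities; see \cite{ncdf2026} for a recent development. Max--min barriers come from \cite{glotfelter2017,ong2025}, and summing over subteams by forward and backward recursions comes from \cite{mitsos2026}. We contribute a density that sums over all assignments and remains efficiently computable. We also show that its divergence inequality survives the barrier corrections needed for invariance from \emph{every} feasible state and for keeping completed tasks satisfied.

Sec.~\ref{sec:prelim} states the assumptions and the problem. Sec.~\ref{sec:weights} builds the barriers and weights, and Sec.~\ref{sec:control} gives the controller and the main theorem. Sec.~\ref{sec:cases} treats two classes of systems and proves the impossibility result. Sec.~\ref{sec:conclusion} closes with limitations.

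\section{Preliminaries \& Problem Formulation}\label{sec:prelim}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\x\|_{\cC}$ for the distance from $\x$ to $\cC$. The indicator of a condition is $\mathbb{I}[\cdot]$. We set $\sat(s)=\min\{1,\max\{0,s\}\}$ and $\min\emptyset=+\infty$. For locally Lipschitz $V$, let $D^+V(\x;\mathbf v)=\limsup_{t\downarrow0}(V(\x+t\mathbf v)-V(\x))/t$. A vector $\boldsymbol\nu$ is an \emph{outer normal} to a closed set $\mathcal X$ at $\x$ if $\x$ is a point of $\mathcal X$ nearest to $\x+\boldsymbol\nu$. ``Almost every'' (a.e.) refers to Lebesgue measure. We use two standard facts.
\begin{itemize}
\item[(F1)] Locally Lipschitz functions are differentiable a.e., and two such functions have the same gradient at a.e.\ point where their values agree.
\item[(F2)] A closed set is forward invariant under a locally Lipschitz field $\F$ if $\boldsymbol\nu\cdot\F(\x)\le0$ for all its points $\x$ and all outer normals $\boldsymbol\nu$ at $\x$ (Bony's theorem, see \cite{redheffer1972}).
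\end{itemize}

\subsection{System model}

The agents $i\in\mathcal I=\{1,\dots,M\}$ obey
\begin{equation}\label{eq:system}
\dot\x_i=\mathbf f_i(\x_i)+\mathbf G_i(\x_i)\bu_i,\qquad \x_i\in\R^n,\quad \bu_i\in\mathcal U_i,
\end{equation}
with $\mathbf f_i,\mathbf G_i$ locally Lipschitz and $\mathcal U_i\subseteq\R^p$ convex. The joint state is $\tx\in\R^{Mn}$. Agent $i$ has a closed workspace $\mathcal X_i\subseteq\R^n$ with nonempty interior, possibly all of $\R^n$, and $\tX=\prod_i\mathcal X_i$. Its own objective is encoded by a nominal feedback $\bu_{i,\nom}(\tx)$.

The tasks form a finite nonempty set $\J$, partitioned into $\J_\inv$ and $\J_\conv$. Task $j$ has a region $\cC_j=\{\x:h_j(\x)\ge0\}$, with $h_j$ of class $C^1$, and a count $m_j\in\{1,\dots,M\}$. Put $m_\inv=\sum_{j\in\J_\inv}m_j$ and
\[
\tT_j=\Big\{\tx:\sum_{i}\mathbb I[\x_i\in\cC_j]\ge m_j\Big\},\qquad
\tT_\inv=\bigcap_{j\in\J_\inv}\tT_j,\qquad \tT=\bigcap_{j\in\J}\tT_j .
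\]

\subsection{Single-agent certificates}

A \emph{role} is a set $r\subseteq\J$ of tasks that one agent serves together. Agent $i$ has a collection $\mathcal R_i$ of available roles, with $\emptyset\in\mathcal R_i$, and $R=\max_i|\mathcal R_i|$. It is equipped with:
\begin{itemize}
\item a $C^1$ barrier $b_{ij}:\R^n\to\R$ with $\{b_{ij}\ge0\}\subseteq\cC_j$, for each task $j$ that occurs in its roles;
\item a locally Lipschitz time-to-go function $V_{ir}:\R^n\to\R_{\ge0}$ for each $r\in\mathcal R_i$, with $V_{i\emptyset}=0$;
\item locally Lipschitz feedbacks $\bk_{ir}:\R^{Mn}\to\mathcal U_i$ for $r\in\mathcal R_i\cup\{\hold\}$, with $\bk_{i\emptyset}=\bu_{i,\nom}$.
\end{itemize}
Let $\F_{ir}=\mathbf f_i+\mathbf G_i\bk_{ir}$. The functions $b_{ij}$ and $V_{ir}$ are always evaluated at $\x_i$.

\begin{assumption}\label{as:main}
There are constants $c,\delta_0,L>0$ such that the following hold for all $i\in\mathcal I$ and $\tx\in\tX$.
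\begin{itemize}
\item[(A1)] \emph{Holding.} If $|b_{ij}|\le\delta_0$, then $\nabla b_{ij}\cdot\F_{i,\hold}\ge c$.
\item[(A2)] \emph{Roles.} Let $r\in\mathcal R_i$, and suppose that $b_{ij}\ge-\delta_0$ for all $j\in r\cap\J_\inv$. Then:
\begin{itemize}
\item[(a)] $\nabla b_{ij}\cdot\F_{ir}\ge c$ for each $j\in r\cap\J_\inv$ with $b_{ij}\le\delta_0$;
\item[(b)] if $V_{ir}>0$, then $D^+V_{ir}(\x_i;\F_{ir})\le-1$;
\item[(c)] if $V_{ir}=0$, then $b_{ij}\ge0$ for all $j\in r\cap\J_\conv$.
\end{itemize}
\item[(A3)] \emph{Regularity.} For $r\in\mathcal R_i\cup\{\hold\}$, we have $\boldsymbol\nu\cdot\F_{ir}\le0$ for each outer normal $\boldsymbol\nu$ to $\mathcal X_i$ at $\x_i$, and
\[
\|\F_{ir}\|\le L(1+\|\x_i\|),\qquad \Big\|\frac{\partial\F_{ir}}{\partial\x_i}\Big\|\le L\ \text{ where defined},\qquad |\nabla b_{ij}\cdot\F_{ir}|\le L\ \text{ if }|b_{ij}|\le\delta_0 .
\]
Moreover, $D^+V_{ir}(\x_i;\F_{i,\hold})\le L$ for $r\in\mathcal R_i$.
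\end{itemize}
\end{assumption}

Each condition concerns the motion of one agent. Conditions (A1) and (A2a) are strict CBF inequalities near a boundary. If $\tX$ is compact, all bounds involving $L$ hold automatically for large $L$. Sec.~\ref{sec:cases} verifies the assumption for two classes of systems with $\tX=\R^{Mn}$.

\subsection{Problem formulation}

\begin{definition}[{\cite{mitsos2026}}]\label{def:tasks}
A trajectory satisfies a task $j\in\J_\inv$ if $\tx(t)\in\tT_j$ for all $t\ge0$. It satisfies a task $j\in\J_\conv$ if $\|\tx(t)\|_{\tT_j}\to0$ as $t\to\infty$.
\end{definition}

\begin{problem}\label{pr:main}
Find locally Lipschitz feedbacks $\bu_i(\tx)\in\mathcal U_i$ under which all tasks in $\J$ are satisfied along the same trajectory, without fixing or enumerating assignments.
\end{problem}

\section{Barriers and Weights for Counting Tasks}\label{sec:weights}

This section defines the quantities used by the controller and shows how to evaluate them.

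\subsection{Construction of barriers and weights}

An \emph{assignment} is a tuple $\pi\in\prod_i\mathcal R_i$ in which each task $j$ belongs to exactly $m_j$ of the roles $\pi_i$. The set $\Pi$ of assignments is assumed nonempty, and $|\Pi|\le R^M$. Define
\begin{equation}\label{eq:B}
B_\inv=\max_{\pi\in\Pi}\ \min_{i\in\mathcal I,\ j\in\pi_i\cap\J_\inv}b_{ij},\qquad
B=\max_{\pi\in\Pi}\ \min_{i\in\mathcal I,\ j\in\pi_i}b_{ij},\qquad
V_\pi=\max_{i\in\mathcal I}V_{i\pi_i}.
\end{equation}
These functions are locally Lipschitz, except that $B_\inv\equiv+\infty$ if $\J_\inv=\emptyset$. Clearly $B\le B_\inv$. The safe set and the goal set are
\[
\tS=\{\tx\in\tX:B_\inv(\tx)\ge0\},\qquad \tG=\{\tx\in\tX:B(\tx)\ge0\}.
\]
Call $\pi$ \emph{feasible} at $\tx$ if $b_{ij}\ge0$ for all $i$ and all $j\in\pi_i\cap\J_\inv$. Thus $\tS$ consists of the states of $\tX$ that admit a feasible assignment. By (A2), applying the feedbacks $\bk_{i\pi_i}$ of a feasible assignment completes the tasks within time $V_\pi$. Our benchmark is the best time certified in this way,
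\[
V^\star(\tx)=\min\{V_\pi(\tx):\pi\text{ is feasible at }\tx\},\qquad \tx\in\tS .
\]

\begin{lemma}\label{lem:exact}
We have $\tS\subseteq\tT_\inv$ and $\tG\subseteq\tS\cap\tT$. Suppose also that all agents have the same roles, that $b_{ij}=h_j$ for $j\in\J_\inv$, that the invariance regions are pairwise disjoint, and that no role contains two invariance tasks. Then $\tS=\tT_\inv\cap\tX$.
\end{lemma}
\begin{proof}
The inclusions follow from $\{b_{ij}\ge0\}\subseteq\cC_j$. Given $\tx\in\tT_\inv\cap\tX$, select $m_j$ agents in $\cC_j$ for each $j\in\J_\inv$. These subteams are disjoint. The invariance subteams of any $\pi\in\Pi$ are also disjoint and have the same sizes. Relabeling the agents therefore turns $\pi$ into an assignment that is feasible at $\tx$.
\end{proof}

The last two conditions of the lemma are void when there is one invariance task.

Next, we give each assignment a weight. Fix $\tau>0$, and choose
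\begin{equation}\label{eq:param}
0<\delta\le\min\Big\{\delta_0,\frac{c\tau}{1+L}\Big\},\qquad q=2+\frac{4L}{c},\qquad \eta=\frac{c}{2(c+L)} .
\end{equation}
Let $\psi(s)=0$ for $s\le-\delta$, $\psi(s)=1$ for $s\ge\delta$, and $\psi(s)=\exp\big(-q\frac{\delta-s}{\delta+s}\big)$ in between. This function is Lipschitz and nondecreasing, $\psi(0)=e^{-q}$, and
\begin{equation}\label{eq:psi}
c\,(\ln\psi)'(s)=\frac{2cq\delta}{(\delta+s)^2}\ge\frac{c+2L}{\delta},\qquad |s|<\delta .
\end{equation}
With $\psi_{ir}=\prod_{j\in r\cap\J_\inv}\psi(b_{ij})$, define
\begin{equation}\label{eq:weights}
\rho_\pi=e^{-V_\pi/\tau}\prod_{i\in\mathcal I}\psi_{i\pi_i}\in[0,1],\qquad
Z=\sum_{\pi\in\Pi}\rho_\pi,\qquad
w_{ir}=\frac1Z\sum_{\pi:\,\pi_i=r}\rho_\pi .
\end{equation}
We have $Z>0$ exactly on the open set $\{B_\inv>-\delta\}$. There, the \emph{role weights} $w_{ir}$ are locally Lipschitz and nonnegative, and $\sum_rw_{ir}=1$. None of these definitions depends on the order in which the agents are listed.

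\begin{example}
Take three agents, one invariance task and one convergence task with unit counts, roles of size at most one, and $\tau=1$. Let the times to reach the convergence region be $2,3,4$. If agents 1 and 2 have invariance barrier at least $\delta$ and agent 3 has barrier at most $-\delta$, then $Z=e^{-2}+e^{-3}+2e^{-4}$. The convergence weights are about $0.61$, $0.22$ and $0.17$. If the barrier of agent 2 is also at most $-\delta$, they become about $0$, $0.73$ and $0.27$. The fastest responder is now held back because it is the only reserve. \hfill$\diamond$
\end{example}

\subsection{Recursive evaluation and complexity}

\begin{proposition}\label{prop:cost}
Let $D=\prod_{j\in\J}(m_j+1)$. Given the values $b_{ij}$, $\psi_{ir}$ and $V_{ir}$, one can compute $B_\inv$, $B$, $Z$ and, when $Z>0$, all $w_{ir}$ with $\mathcal O(MR^2D\log(MR))$ arithmetic operations, comparisons and exponentials.
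\end{proposition}
\begin{proof}
We use polynomials in variables $(z_j)_{j\in\J}$ and discard monomials whose degree in some $z_j$ exceeds $m_j$. Write $z^r=\prod_{j\in r}z_j$, and let $[P]$ be the coefficient of $\prod_jz_j^{m_j}$ in $P$. For any numbers $\gamma_{ir}$,
\[
\Big[\prod_i\sum_{r\in\mathcal R_i}\gamma_{ir}z^r\Big]=\sum_{\pi\in\Pi}\prod_i\gamma_{i\pi_i}.
\]
Multiplying a polynomial by one factor costs $\mathcal O(RD)$. This is the recursion of \cite{mitsos2026} with one counter per task. Running it with $(\max,\min)$ in place of $(+,\times)$ gives $B$ for $\gamma_{ir}=\min_{j\in r}b_{ij}$, and $B_\inv$ for $\gamma_{ir}=\min_{j\in r\cap\J_\inv}b_{ij}$.

To compute $Z$, sort the distinct values of the $V_{ir}$ as $0=v_1<\dots<v_Q$, where $Q\le MR$. Put $v_{Q+1}=\infty$ and $d_l=e^{-v_l/\tau}-e^{-v_{l+1}/\tau}$. Since $e^{-V_\pi/\tau}=\sum_ld_l\prod_i\mathbb I[V_{i\pi_i}\le v_l]$,
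\begin{equation}\label{eq:layer}
Z=\Big[\sum_{l=1}^Qd_l\prod_ig_{il}\Big],\qquad g_{il}=\sum_{r:\,V_{ir}\le v_l}\psi_{ir}z^r .
\end{equation}
For each $i$, the range of $l$ splits into at most $R$ intervals on which the index set of $g_{il}$ is constant. Take a balanced binary tree with leaves $1,\dots,Q$. As in a standard segment tree, partition each interval into the leaf sets of $\mathcal O(\log(MR))$ nodes, and attach the corresponding factor to those nodes. The path from leaf $l$ to the root then carries exactly the factors $g_{1l},\dots,g_{Ml}$.

Process the tree upward. At leaf $l$ start from $d_l$, and at an inner node start from the sum of its children's results. In both cases multiply by the attached factors. The root returns the polynomial in \eqref{eq:layer} after $\mathcal O(MR\log(MR))$ factor multiplications and $\mathcal O(Q)$ polynomial additions.

Finally, regard the $\psi_{ir}$ as independent variables, with the tree and the $d_l$ fixed. Then $w_{ir}=Z^{-1}\psi_{ir}\,\partial Z/\partial\psi_{ir}$. A backward pass computes all partial derivatives of an arithmetic circuit at a constant multiple of its cost \cite{baur1983}.
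\end{proof}

For two tasks with counts $m_1,m_2$ we have $R\le4$, and the cost is $\mathcal O(m_1m_2M\log M)$.

\section{Controller Synthesis}\label{sec:control}

We first record a quantitative form of the density argument of \cite{rantzer2001} for Lipschitz data. We then define the controller and prove a barrier inequality and a density inequality for it. The main theorem combines the three.

\begin{proposition}\label{prop:liouville}
Let $\tF:\R^{Mn}\to\R^{Mn}$ and $\rho:\R^{Mn}\to\R_{\ge0}$ be locally Lipschitz. Suppose that $\dv(\rho\tF)\ge\lambda\rho$ a.e.\ on a closed set $\tW$, with $\lambda>0$. If the solutions of $\dot\tx=\tF(\tx)$ from a closed set $E$ exist and remain in $\tW$ on $[0,t]$, then
\[
\int_E\rho\le e^{-\lambda t}\int_{\tW}\rho .
\]
\end{proposition}
\begin{proof}
By monotone convergence, we may take $E$ compact. Its trajectories over $[0,t]$ fill a compact set. Multiply $\tF$ and $\rho$ by a smooth cutoff equal to one near that set, so that both are Lipschitz with compact support. Let $\Phi_s$ be the resulting flow. For smooth data and continuous, compactly supported $\varphi$, Liouville's formula reads
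\[
\int(\varphi\circ\Phi_{-s})\,\rho-\int\varphi\,\rho=\int_0^s\!\!\int(\varphi\circ\Phi_{-\sigma})\,\dv(\rho\tF)\,d\tx\,d\sigma .
\]
Apply it to mollifications of $\tF$ and $\rho$. These converge uniformly, their derivatives converge boundedly a.e., and their flows converge uniformly for $|s|\le t$ by Gr\"onwall's inequality. By dominated convergence, the formula holds for the Lipschitz data.

Now let $\varphi$ decrease to the indicator of $E$. It follows that $g(s)=\int_{\Phi_s(E)}\rho$ is absolutely continuous, with $g'(s)=\int_{\Phi_s(E)}\dv(\rho\tF)\ge\lambda g(s)$ for a.e.\ $s\in[0,t]$. Hence $e^{\lambda t}g(0)\le g(t)\le\int_{\tW}\rho$.
\end{proof}

Define the coefficients
\[
a_1=\sat(B_\inv/\delta),\qquad a_2=\sat(-B/\delta),\qquad a_3=\sat(B/\delta),\qquad a=a_1a_2 .
\]
The controller is
\begin{equation}\label{eq:controller}
\bu_i(\tx)=(1-a-a_3)\,\bk_{i,\hold}+a\sum_{r\in\mathcal R_i}w_{ir}\bk_{ir}+a_3\,\bu_{i,\nom},
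\end{equation}
where the middle term is zero if $B_\inv<0$. Before completion, and away from the boundaries of $\tS$ and $\tG$, each agent averages its role feedbacks. The holding feedback takes over as $B_\inv$ or $B$ approaches zero. Once the tasks hold with margin $B\ge\delta$, every agent follows its nominal feedback. We denote the closed-loop field by $\tF$, and put
\[
\tW=\{\tx\in\tS:B(\tx)\le-\eta\delta\}.
\]

\begin{lemma}\label{lem:barrier}
Under Assumption~\ref{as:main} and \eqref{eq:param}, the controller \eqref{eq:controller} is locally Lipschitz on $\R^{Mn}$ and $\bu_i\in\mathcal U_i$. Solutions from $\tX$ exist for all $t\ge0$, and $\tX$, $\tS$ and $\tG$ are forward invariant. Every solution from $\tS\setminus\tW$ is in $\tG$ by time $\tau$.
\end{lemma}
\begin{proof}
The middle term of \eqref{eq:controller} is locally Lipschitz on $\{B_\inv>-\delta\}$ and vanishes on $\{B_\inv<0\}$. These open sets cover $\R^{Mn}$, so the controller is locally Lipschitz. Since $a_2a_3=0$, the input $\bu_i$ is a convex combination of the $\bk_{ir}$, $r\in\mathcal R_i\cup\{\hold\}$. It therefore lies in $\mathcal U_i$, and the closed loop inherits the normal condition and the growth bound in (A3). An outer normal to $\tX$ is a tuple of outer normals to the $\mathcal X_i$. Thus $\tX$ is forward invariant by (F2), and linear growth excludes finite escape.

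Consider a solution in $\tX$. By (F1), for a.e.\ $t$ the derivative of $B$ equals the derivative of some $b_{ij}$ with $b_{ij}=B$. The same holds for $B_\inv$. If $-\delta<B_\inv<0$, then $a=a_3=0$, and (A1) gives $\dot B_\inv\ge c$ a.e. Hence $B_\inv$ cannot pass from nonnegative to negative values. If $-\eta\delta<B<0$, then $a_3=0$ and $a<\eta$, so (A1) and (A3) give
\begin{equation}\label{eq:Bdot}
\dot B\ge(1-a)c-aL\ge c/2\qquad\text{a.e.}
\end{equation}
Hence $\tG$ is forward invariant. It is reached from $B>-\eta\delta$ within time $2\eta\delta/c=\delta/(c+L)\le\tau$.
\end{proof}

It remains to show that almost no solution stays in $\tW$. Let $\omega_i(\x)$ be proportional to $1$ if $\mathcal X_i$ is compact, and to $(1+\|\x\|)^{-n-1}$ otherwise, normalized by $\int_{\mathcal X_i}\omega_i=1$. Let $\mu$ be the probability measure on $\tX$ with density $\omega(\tx)=\prod_i\omega_i(\x_i)$. It has the same null sets in $\tX$ as Lebesgue measure, and it is uniform when $\tX$ is compact. Set
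\begin{equation}\label{eq:constants}
\Lambda=(2n+1)LM,\qquad \Gamma=1+M\ln R+q\,m_\inv+\ln(1/\eta).
\end{equation}
Neither constant depends on $\tau$ or $\delta$.

\begin{lemma}\label{lem:density}
Under Assumption~\ref{as:main} and \eqref{eq:param}, the locally Lipschitz function $\rho=\omega Z/\max\{a_2,\eta/2\}$ satisfies
\[
\dv(\rho\tF)\ge(1/\tau-\Lambda)\,\rho\qquad\text{a.e.\ on }\tW .
\]
\end{lemma}
\begin{proof}
Let $\tF_\pi$ and $\tF_\hold$ be the stacked fields $(\F_{i\pi_i})_i$ and $(\F_{i,\hold})_i$. On a neighborhood of $\tW$ we have $Z>0$, $a_3=0$ and $a_2>\eta/2$. There, \eqref{eq:weights} and \eqref{eq:controller} give $\tF=(1-a)\tF_\hold+aZ^{-1}\sum_\pi\rho_\pi\tF_\pi$, and therefore
\begin{equation}\label{eq:flux}
\rho\tF=\sum_{\pi\in\Pi}\omega\rho_\pi\Big(\Big(\frac1{a_2}-a_1\Big)\tF_\hold+a_1\tF_\pi\Big).
\end{equation}
The normalization $Z$ has cancelled, so each assignment can be treated separately. All statements below hold at a.e.\ point of $\tW$. We use (F1) to differentiate maxima, minima and saturations through a branch that attains their value.

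Where $\rho_\pi=0$, also $\nabla\rho_\pi=0$, and the $\pi$-term of \eqref{eq:flux} has zero divergence. Where $\rho_\pi>0$, its divergence equals $\omega\rho_\pi\Theta_\pi/a_2$, with
\begin{equation}\label{eq:theta}
\Theta_\pi=(1-a)\frac{\dv(\omega\rho_\pi\tF_\hold)}{\omega\rho_\pi}
+a\frac{\dv(\omega\rho_\pi\tF_\pi)}{\omega\rho_\pi}
-\frac{\nabla a_2\cdot\tF_\hold}{a_2}
+a_2\nabla a_1\cdot(\tF_\pi-\tF_\hold).
\end{equation}
It suffices to prove $\Theta_\pi\ge1/\tau-\Lambda$. Since $\rho_\pi>0$, we have $b_{ij}>-\delta$ whenever $j\in\pi_i\cap\J_\inv$, so (A2) applies to each agent in its role $\pi_i$. Let $\chi_\pi=1$ if at least one of these barriers is smaller than $\delta$, and $\chi_\pi=0$ otherwise. By \eqref{eq:B},
\begin{equation}\label{eq:chi}
a_1<1\quad\Longrightarrow\quad\chi_\pi=1 .
\end{equation}

\emph{The first two terms.} We have $\|\nabla\ln\omega_i\|\le(n+1)/(1+\|\x_i\|)$ and $|\operatorname{tr}(\partial\F_{ir}/\partial\x_i)|\le nL$. By (A3), both $\dv(\omega\tF_\hold)$ and $\dv(\omega\tF_\pi)$ are thus at least $-\Lambda\omega$. Moreover,
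\[
\nabla\ln\rho_\pi=\sum_{i}\ \sum_{j\in\pi_i\cap\J_\inv:\ b_{ij}<\delta}(\ln\psi)'(b_{ij})\,\nabla b_{ij}-\frac1\tau\nabla V_\pi .
\]
By (A1), (A2a) and \eqref{eq:psi}, each term of the double sum contributes at least $(c+2L)/\delta$ along \emph{both} fields. By (A3), $\nabla V_\pi\cdot\tF_\hold\le L$. By (A2b), $\nabla V_\pi\cdot\tF_\pi\le-1$ where $V_\pi>0$, while $\nabla V_\pi=0$ where $V_\pi=0$. The first two terms of \eqref{eq:theta} therefore sum to at least
\[
-\Lambda+\frac{c+2L}{\delta}\chi_\pi+\frac{a\,\mathbb I[V_\pi>0]-(1-a)L}{\tau}.
\]

\emph{The third term.} It vanishes where $a_2=1$. Elsewhere $a_2=-b_{ij}/\delta$ for some barrier with $-\delta<b_{ij}<0$. By (A1), the term is then at least $c/(\delta a_2)\ge c/\delta$.

\emph{The fourth term.} It vanishes where $a_1=1$. Elsewhere $a_1=b_{ij}/\delta$ for some barrier with $0\le b_{ij}<\delta$. By (A3) and \eqref{eq:chi}, the term is at least $-2L\chi_\pi/\delta$.

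Adding these bounds gives
\[
\Theta_\pi+\Lambda\ge\frac c\delta\big(\chi_\pi+\mathbb I[a_2<1]\big)+\frac{a\,\mathbb I[V_\pi>0]-(1-a)L}{\tau}.
\]
If $\chi_\pi=1$ or $a_2<1$, the right side is at least $c/\delta-L/\tau\ge1/\tau$, by \eqref{eq:param}. Otherwise $a=1$ by \eqref{eq:chi}. In that case $V_\pi>0$, because $V_\pi=0$ and $\chi_\pi=0$ would give $B\ge0$ by (A2c). The right side then equals $1/\tau$.
\end{proof}

We can now state the main result. For $\tx_0\in\tS$, let $T(\tx_0)\in[0,\infty]$ be the first time at which the closed-loop solution from $\tx_0$ lies in $\tG$.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} with finitely many counting tasks. Suppose that Assumption~\ref{as:main} holds and $\Pi\ne\emptyset$. Let $\varepsilon\in(0,1]$ and $0<\tau\le\varepsilon/(2\max\{\Lambda,\Gamma\})$, and choose $\delta$ as in \eqref{eq:param}. Then the controller \eqref{eq:controller} is locally Lipschitz and respects the input constraints, its solutions from $\tX$ are forward complete, and the following hold together.

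\noindent\textbf{(i) Counting invariance.} All tasks in $\J_\inv$ are satisfied from every $\tx_0\in\tS$.

\noindent\textbf{(ii) Counting convergence.} For every $\tx_0\in\tS$ outside a closed set of Lebesgue measure zero, $T(\tx_0)<\infty$ and $\tx(t)\in\tT$ for all $t\ge T(\tx_0)$. In particular, all tasks in $\J$ are satisfied.

\noindent\textbf{(iii) Completion time.} For all $v,s\ge0$,
\begin{equation}\label{eq:tail}
\mu\big\{\tx_0\in\tS:\ V^\star(\tx_0)\le v,\ \ T(\tx_0)>(1+\varepsilon)v+\varepsilon+s\big\}\le e^{-s/(2\tau)} .
\end{equation}
Consequently, for each $\theta>0$, $\mu\{\tx_0\in\tS:T(\tx_0)>V^\star(\tx_0)+\theta\}\to0$ as $\tau\to0$.
\end{theorem}
\begin{proof}
\textbf{(i)} The set $\tS$ is forward invariant by Lemma~\ref{lem:barrier}, and it lies in $\tT_\inv$ by Lemma~\ref{lem:exact}.

\textbf{(iii)} Put $t=(1+\varepsilon)v+\varepsilon+s$ and $\lambda=1/\tau-\Lambda$. Then $t\ge\tau$ and $(1-\varepsilon/2)/\tau\le\lambda\le1/\tau$. Let $E$ be the set of $\tx_0\in\tS$ with $V^\star(\tx_0)\le v$ whose solutions remain in $\tW$ on $[0,t-\tau]$. It is closed, since $\{V^\star\le v\}$ is a finite union of closed sets and the flow is continuous. By Lemma~\ref{lem:barrier}, it contains the set in \eqref{eq:tail}.

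At each point of $E$, some feasible $\pi$ has $V_\pi\le v$. Its weight contains $m_\inv$ factors $\psi(b_{ij})\ge e^{-q}$. Hence $\rho\ge\omega Z\ge\omega e^{-qm_\inv-v/\tau}$ on $E$. On $\tW$ we have $a_2\ge\eta$, so $\rho\le\omega R^M/\eta$. Proposition~\ref{prop:liouville} and Lemma~\ref{lem:density} now give
\[
\mu(E)\le\frac{R^M}{\eta}\,e^{qm_\inv+v/\tau}\,e^{-\lambda(t-\tau)}\le e^{\Gamma+v/\tau-\lambda t}.
\]
Since $(1-\varepsilon/2)(1+\varepsilon)\ge1$, $1-\varepsilon/2\ge1/2$ and $\varepsilon/(2\tau)\ge\Gamma$, we have $\lambda t\ge v/\tau+\Gamma+s/(2\tau)$. This proves \eqref{eq:tail}.

For the last assertion, fix a positive integer multiple $\bar v$ of $\theta/3$, and take $\varepsilon'\in(0,1]$ with $\varepsilon'(1+\bar v)\le\theta/3$. For small $\tau$, the bound \eqref{eq:tail} holds with $\varepsilon'$. Suppose that $V^\star\le\bar v$ and $T>V^\star+\theta$, and round $V^\star$ up to a multiple $v$ of $\theta/3$. Then $T>(1+\varepsilon')v+\varepsilon'+\theta/3$. Summing over the possible values of $v$ gives
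\[
\mu\{T>V^\star+\theta\}\le\mu\{V^\star>\bar v\}+(1+3\bar v/\theta)\,e^{-\theta/(6\tau)} .
\]
Let $\tau\to0$ and then $\bar v\to\infty$.

\textbf{(ii)} Let $s\to\infty$ in \eqref{eq:tail} and take the union over integers $v$. This shows that $\{T=\infty\}$ is a null set. By Lemma~\ref{lem:barrier}, it is the set of states whose solutions never leave the closed set $\tW$, so it is closed. Every other solution from $\tS$ enters the forward invariant set $\tG\subseteq\tT$.
\end{proof}

\begin{remark}\label{rem:compare}
In comparison with \cite[Thm.~4.4]{mitsos2026}, Theorem~\ref{thm:main} guarantees all tasks at once, allows input bounds, gives finite completion times, and proves forward completeness. Under the conditions of Lemma~\ref{lem:exact}, it covers the exact counting safe set. It concerns a different controller, and Assumption~\ref{as:main} replaces the hypotheses of \cite{mitsos2026} rather than following from them.

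When convergence alone is enforced, \cite{mitsos2026} has no exceptional states. Here too they can be removed if the tasks do not compete. Suppose that (A1) holds on all of $\{b_{ij}\le\delta_0\}$. Setting $a=0$ in \eqref{eq:controller} then gives $\dot B\ge c$ a.e.\ while $B<0$, so every solution in $\tX$ reaches $\tG$.
\end{remark}

The theorem also handles counting tasks that are activated in sequence or repeated.

\begin{corollary}\label{cor:sequence}
Consider a finite or infinite sequence of task collections, each satisfying the hypotheses of Theorem~\ref{thm:main}, with $\tG_k\subseteq\tS_{k+1}$. Apply the $k^{\mathrm{th}}$ controller until the first later integer time at which the state lies in $\tG_k$, and then pass to the next one. From every state of $\tS_1$, the invariance tasks of the current phase always hold. From a.e.\ state of $\tS_1$, every phase is completed.
\end{corollary}
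\begin{proof}
The first claim is Theorem~\ref{thm:main}(i). The state at the start of phase $k$ is the image of $\tx_0$ under one of countably many compositions of integer-time flow maps. Each has a locally Lipschitz inverse, given by the backward flows. The preimage of the exceptional set of phase $k$ is therefore null, and so is the countable union of all these preimages.
\end{proof}

\section{Case Studies and Sharpness}\label{sec:cases}

We verify Assumption~\ref{as:main} analytically for two classes of systems, and then show that the exceptional set in Theorem~\ref{thm:main}(ii) is unavoidable.

\subsection{Speed-limited drones}

\begin{corollary}\label{cor:convex}
Let $\dot\x_i=\bu_i$ with $\|\bu_i\|\le\bar u_i$, where $\bar u_i>0$. Let the nominal feedbacks be globally Lipschitz and obey these bounds. Suppose that each $h_j$ is concave, each $\cC_j$ is nonempty and compact, and the invariance regions are pairwise disjoint. Suppose also that whenever some regions have a common point, their functions $h_j$ are all positive at some common point.

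If $\tT=\emptyset$, no trajectory satisfies all tasks. If $\tT\ne\emptyset$, Theorem~\ref{thm:main} applies with $\tX=\R^{Mn}$, $\tS=\tT_\inv$ and $\tG=\tT$.
\end{corollary}
\begin{proof}
Suppose that a trajectory satisfies all tasks. Along some sequence $t_k\to\infty$, the $m_j$ agents nearest to $\cC_j$ can be taken to be the same for all $k$, for every $j$. Their distances to the compact set $\cC_j$ tend to zero, so their positions converge along a subsequence. The limits, with the other agents placed arbitrarily, form a point of $\tT$.

Now let $\tT\neq\emptyset$. Take $b_{ij}=h_j$, and let the roles be $\emptyset$ and all sets $r$ with $\bigcap_{j\in r}\cC_j\ne\emptyset$. For $r\ne\emptyset$, choose $\y_r$ with $h_j(\y_r)>0$ for all $j\in r$, and a ball of radius $\varrho_r>0$ about $\y_r$ inside this intersection. Put
\[
\mathbf e_r(\x)=\frac{\y_r-\x}{\max\{\|\y_r-\x\|,\varrho_r\}},\qquad \bk_{ir}=\bar u_i\,\mathbf e_r(\x_i).
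\]
Let $V_{ir}=\max\{\|\x_i-\y_r\|-\varrho_r,0\}/\bar u_i$ if $r$ contains a convergence task, and $V_{ir}=0$ otherwise. Then (A2b) and (A2c) hold. By concavity,
\begin{equation}\label{eq:inward}
\nabla h_j(\x)\cdot(\y_r-\x)\ge h_j(\y_r)>0\qquad\text{if }j\in r\text{ and }h_j(\x)=0 .
\end{equation}

For each $\y$ in the compact set $\Sigma=\bigcup_j\{h_j=0\}$, let $r(\y)=\{j:\y\in\cC_j\}$. Choose a bounded open neighborhood of $\y$ that misses all regions $\cC_j$ with $j\notin r(\y)$. By \eqref{eq:inward}, the field $\mathbf e_{r(\y)}$ points strictly inward on every zero level within that neighborhood. Take finitely many nonnegative smooth functions, compactly supported in such neighborhoods, whose sum is at most one and equals one on $\Sigma$. Use them to combine the fields $\bar u_i\mathbf e_{r(\y)}$, and give the remaining weight to $\bu_{i,\nom}$. This defines an admissible, globally Lipschitz $\bk_{i,\hold}$ that points strictly inward on every zero level.

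A concave function with one nonempty compact superlevel set has only compact superlevel sets. The strict inequalities therefore extend, with a uniform $c>0$, to bands $|h_j|\le\delta_0$. This gives (A1) and (A2a). Condition (A3) holds because the fields are bounded and globally Lipschitz, the $V_{ir}$ are globally Lipschitz, and the bands are compact.

At any point of $\tT$, selecting $m_j$ agents in each $\cC_j$ gives an assignment whose barriers are all nonnegative. Hence $\Pi\ne\emptyset$ and $\tG=\tT$. Lemma~\ref{lem:exact} gives $\tS=\tT_\inv$.
\end{proof}

The emergency-response scenario of \cite{mitsos2026} has twelve drones, a standby disc of radius $3$ about the origin, and an emergency disc of radius $2$ about $(-7,2)$. When six responders are requested there, the reserve is lowered from five to three and its constraint is relaxed. The discs are disjoint, so $\tT\ne\emptyset$ exactly when the two counts sum to at most twelve. By Corollary~\ref{cor:convex}, the full reserve of five can be kept as a hard requirement under any positive speed limits, with nominal feedbacks as in the corollary. Six responders still arrive in finite time from almost every safe state. If $\y_r$ and $\varrho_r$ are the centers and radii of the discs, $V^\star$ is the exact minimum time over all feasible preassignments.

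\subsection{Higher-order dynamics}

Let the agents be stabilizable linear systems with $\mathcal U_i=\R^p$ and globally Lipschitz nominal feedbacks $\bu_{i,\nom}(\x_i)$. Suppose that the regions are pairwise disjoint, that the interior of each contains a controlled equilibrium of every agent, and that $\sum_jm_j\le M$. Use the roles of size at most one, so that $\Pi\neq\emptyset$.

Let $\bk_{i\{j\}}$ be an affine feedback stabilizing the equilibrium in $\cC_j$. It has a quadratic Lyapunov function with $\dot W_{ij}\le-\gamma W_{ij}$, $\gamma>0$, which we scale so that $\{W_{ij}\le1\}\subseteq\cC_j$. Set $b_{ij}=1-W_{ij}$. Set $V_{i\{j\}}=\gamma^{-1}\ln\max\{W_{ij},1\}$ for convergence tasks, and $V_{i\{j\}}=0$ for invariance tasks. Using smooth cutoffs, let $\bk_{i,\hold}$ equal $\bk_{i\{j\}}$ near the $j^{\mathrm{th}}$ ellipsoid and $\bu_{i,\nom}$ outside a compact set.

Then (A1) and (A2) hold with $c=\gamma/2$ and small $\delta_0\le1/2$. Condition (A3) holds on $\R^n$, since the fields are globally Lipschitz and the local Lipschitz constant of $V_{ir}$ is $\mathcal O(1/(1+\|\x_i\|))$. Thus Theorem~\ref{thm:main} applies, with $\tS$ determined by the ellipsoids. This includes double integrators whose regions constrain position only. For them $\nabla h_j^\top\mathbf G_i\equiv\mathbf 0^\top$, so the nonvanishing hypothesis of \cite[Thm.~4.4]{mitsos2026} fails everywhere.

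\subsection{Necessity of exceptional states}

Obstructions to continuous stabilization through the homotopy type of the target are classical \cite{wilson1967,kvalheim2021}. We identify one for two counting tasks. It is present however many spare agents the team has.

\begin{theorem}\label{thm:sharp}
Consider an invariance task $(\cC_1,m_1)$ and a convergence task $(\cC_2,m_2)$, with nonempty regions at distance $d>0$ and $m_1+m_2\le M$. Suppose that the closed-loop trajectories $\Phi_t(\tx_0)$, $\tx_0\in\tT_\inv$, exist for all $t\ge0$ and are continuous in $(t,\tx_0)$. Suppose also that, for some $\zeta>0$, every such trajectory that comes closer than $\zeta$ to $\tT$ stays within distance $d/3$ of $\tT$ from then on.

\noindent\textbf{(i)} Some $\tx_0\in\tT_\inv$ satisfies $\|\Phi_t(\tx_0)\|_{\tT}\ge\zeta$ for all $t\ge0$. Its trajectory violates at least one task.

\noindent\textbf{(ii)} Suppose further that $\cC_1$ has nonempty interior, and that the trajectories are bounded solutions of a locally Lipschitz autonomous system on $\R^{Mn}$. Then there are $\kappa,\ell>0$ such that, for every $t\ge0$, the states of $\tT_\inv$ that have not reached $\tT$ by time $t$ have volume at least $\kappa e^{-Mn\ell t}$.
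\end{theorem}
\begin{proof}
\textbf{(i)} Choose $\y_1\in\cC_1$, in the interior if possible, and $\y_2\in\cC_2$. For $\mathbf s\in[0,1]^M$, let $\iota(\mathbf s)$ place agent $i$ at $(1-s_i)\y_1+s_i\y_2$. Let $K\subseteq[0,1]^M$ consist of the points with at least $m_1$ coordinates equal to $0$. Let $Y\subseteq K$ consist of those that also have at least $m_2$ coordinates equal to $1$. Then $K$ is compact and star-shaped about the origin, $\iota(K)\subseteq\tT_\inv$, and $\iota(Y)\subseteq\tT$.

First, $Y$ is not contractible. It is a union of faces of the cube, and hence a cell complex of dimension $k=M-m_1-m_2$. Fix $m_1-1$ coordinates at $0$ and $m_2-1$ others at $1$, and require the remaining $k+2$ to have minimum $0$ and maximum $1$. This subcomplex is homeomorphic to the unit sphere of the norm $\max_is_i-\min_is_i$ on $\R^{k+2}$ modulo constant vectors, that is, to a $k$-sphere. Since $Y$ has no cell of dimension $k+1$, the sphere represents a nonzero reduced homology class of $Y$.

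Now suppose that every trajectory from $\iota(K)$ comes closer than $\zeta$ to $\tT$. By continuity and compactness, all do so by a common time $t^*$. Hence $\Phi_{t^*}(\iota(K))$ lies within distance $d/3$ of $\tT$. Define $\mathbf g:\R^{Mn}\to[0,1]^M$ by
\[
g_i(\tx)=\sat\big(3\|\x_i\|_{\cC_1}/d-1\big).
\]
This map sends every state within distance $d/3$ of $\tT$ into $Y$. The map $\mathbf g\circ\iota$ fixes all coordinates equal to $0$ or $1$, so the straight-line homotopy from the identity of $Y$ to $\mathbf g\circ\iota|_Y$ stays in $Y$. The maps $\mathbf g\circ\Phi_t\circ\iota|_Y$, $0\le t\le t^*$, continue this homotopy within $Y$, because $\iota(Y)\subseteq\tT$. The final map extends to a map from the contractible set $K$ into $Y$. Thus $Y$ is contractible, a contradiction.

We obtain $\tx_0\in\iota(K)$ whose trajectory stays at distance at least $\zeta$ from $\tT$. A trajectory satisfying both tasks would converge to $\tT$, since agents near $\cC_2$ are distinct from agents in $\cC_1$. Hence at least one task is violated.

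\textbf{(ii)} Choose $\zeta'\in(0,\zeta]$ such that the ball of radius $\zeta'$ about $\y_1$ lies in $\cC_1$. Let $\ell>0$ be a Lipschitz constant of the field on a ball containing the closed $\zeta'$-neighborhood of the trajectory from $\tx_0$. Every state closer than $\zeta'e^{-\ell t}$ to $\tx_0$ lies in $\tT_\inv$. By Gr\"onwall's inequality, its trajectory stays closer than $\zeta'$ to that of $\tx_0$ on $[0,t]$, and therefore avoids $\tT$. This ball of initial states has volume $\kappa e^{-Mn\ell t}$, with $\kappa$ independent of $t$.
\end{proof}

The hypothesis involving $\zeta$ holds whenever $\tT$ is uniformly Lyapunov stable. It also holds for the controller of Corollary~\ref{cor:convex} with two disjoint regions. Indeed, fix a small $\theta\in(0,\eta\delta)$. By compactness, states close enough to $\tT$ have $B>-\theta$, and states with $B>-\theta$ lie within distance $d/3$ of $\tT$. The inequality $B>-\theta$ persists by \eqref{eq:Bdot}. Within this class of controllers, the exceptional set in Theorem~\ref{thm:main}(ii) therefore cannot be removed. Under the additional hypotheses of Theorem~\ref{thm:sharp}(ii), the tail in \eqref{eq:tail} cannot decay faster than exponentially.

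\section{Conclusion}\label{sec:conclusion}

Given certified single-agent feedbacks, one memoryless, locally Lipschitz controller serves any finite collection of counting tasks that admits an assignment. It maintains the invariance tasks from every state with a feasible assignment and completes the convergence tasks from almost every such state. With high probability, it can be tuned to lose arbitrarily little time against the certified time of the best preassignment.

The controller is centralized, and its evaluation cost grows exponentially with the number of tasks. Small $\tau$ and $\delta$ produce high gains, whose effect on sampled implementations we have neither analyzed nor simulated. Distributed evaluation, inter-agent collision avoidance, and tasks that can only be met by agents relieving one another remain open.

\end{document}
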